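\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Reciprocity: A Short Convergence Proof for\\
Bi-Level Data Mixture Optimization with Twin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

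\begin{document}
\maketitle

\begin{abstract}
The mixture of domains on which a language model is trained can be tuned by
bi-level optimization. TANDEM, due to Wang et al., does this by comparing the
losses of two twin networks, and its main theorem gives an $\cO(T^{-1/4})$ rate
of convergence to stationarity. We give a short, self-contained proof of that
theorem, with the same algorithm, parameters and stationarity measure. It rests
on one reciprocity inequality, obtained by pairing two optimality conditions
through a symmetric Hessian. This inequality yields the differentiability of the
bi-level objective, its descent inequality, and the accuracy of the twin
estimate. No solution map is differentiated and no matrix is inverted. The proof
needs neither a positive definite Hessian nor bounds on the training loss. The
latter matters because, read globally, those bounds make the original hypotheses
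inconsistent.
\end{abstract}

\section{Introduction}

What a large language model learns depends on the proportions in which its
training domains are mixed. Choosing them is a bi-level problem: the model
minimizes a weighted training loss, and the weights should minimize the
validation loss of that model. TANDEM~\cite{tandem} trains a proxy model on the
training loss and a reference model on the training loss plus a small multiple
of the validation loss. It then moves the weights according to the difference
between the domain losses of the two models.

Wang et al.~\cite[Theorem 1]{tandem} show that $T$ such updates reach a mixture
whose projected hyper-gradient is $\cO(T^{-1/4})$. Their proof follows the usual
route for penalty methods~\cite{kwon23,cmz}. One differentiates the inner
solution with respect to the weights, compares the result with the gradient of a
penalized objective, and proves a separate smoothness estimate in order to
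obtain descent. When the inner Hessian may be singular, the known route also
needs pseudo-inverses~\cite{kwon24,cxz}.

We compare finite changes of losses instead. Changing the mixture and adding
validation data are two perturbations of the same training problem. To leading
order, the effect of the first on the validation loss equals the effect of the
second on the domain losses, and the twins measure the latter. A first-order
Taylor expansion of the optimality conditions makes this quantitative. The rest
is the textbook analysis of gradient descent.

The paper makes the following contributions:
\begin{itemize}
\item We prove a reciprocity inequality (Lemma~\ref{lem:rec}) that replaces
implicit differentiation, the gradient comparison and the smoothness estimate.
\item We deduce the convergence theorem of~\cite{tandem} with its original
parameters, using no result from the bi-level literature.
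\item We remove several hypotheses of that theorem. Those that remain can be
satisfied, and they allow non-isolated minimizers.
\end{itemize}

\section{Methodology}

This section sets up the problem, explains the argument and compares it with
earlier ones. The formal statement and the complete proof are in
Appendix~\ref{app:conv}.

\subsection{Problem Formulation}

Let $\cL^1_{\train},\dots,\cL^M_{\train}$ be the training losses of $M$ domains
and let $\cL_{\val}$ be the validation loss, all defined on $\R^d$. Let
$\cA\subset\R^M$ be the probability simplex, with vertices $e_1,\dots,e_M$. For
$\alpha\in\cA$ and $s\ge0$ write
\[
f=\cL_{\val},\qquad g_\alpha=\sum_{m=1}^M\alpha_m\cL^m_{\train},\qquad
F_{\alpha,s}=g_\alpha+sf,\qquad S_s(\alpha)=\argmin_w F_{\alpha,s}(w).
\]
The bi-level problem is to minimize $\cH$ over $\cA$, and stationarity is
measured by $G_\eta$, where
\[
\cH(\alpha)=\inf_{w\in S_0(\alpha)}f(w),\qquad
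G_\eta(\alpha)=\frac1\eta\bigl\|\alpha-\Pi_{\cA}\bigl(\alpha-\eta\nabla\cH(\alpha)\bigr)\bigr\|.
\]
For a penalty $\gamma=1/s$, the penalized objective of~\cite{tandem} is
$\cH_\gamma(\alpha,w)=\gamma\,(F_{\alpha,s}(w)-\min g_\alpha)$.

A gradient on $\cA$ is determined only up to a multiple of $\one=(1,\dots,1)$,
and the Euclidean projection $\Pi_\cA$ ignores such multiples. We may therefore
take $\nabla\cH\perp\one$ and work with the centered vector $\ell(w)\perp\one$
of domain losses,
\[
\ell_m=\cL^m_{\train}-\frac1M\sum_{j=1}^M\cL^j_{\train}.
\]
This changes neither $G_\eta$ nor the iterates of TANDEM.

\subsection{Reciprocity for Twin Networks}

\paragraph{Proof Procedure}
Take two mixtures $\alpha,\beta$ and put
$h=g_\beta-g_\alpha=\ip{\ell}{\beta-\alpha}$. Consider three models: $x$
minimizes $g_\alpha$, $y$ minimizes $g_\alpha+h$, and $z$ minimizes
$g_\alpha+sf$. Thus $x$ is the ideal proxy, $z$ is the ideal reference, and $y$
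is the result of retraining on $\beta$.

To see the idea, suppose that $g_\alpha$ is quadratic with Hessian $Q$ and that
$h$ and $f$ are affine. Then $Q(y-x)=-\nabla h$ and $Q(z-x)=-s\nabla f$. Since
$Q$ is symmetric,
\[
h(z)-h(x)=-\ip{Q(y-x)}{z-x}=s\bigl(f(y)-f(x)\bigr).
\]
This is the Maxwell--Betti reciprocity law of linear elasticity, and it does not
require $Q$ to be invertible. Lemma~\ref{lem:rec} repeats the computation for
general losses and keeps the Taylor remainders. With $r=\|\beta-\alpha\|$, it
gives
\[
\cH(\beta)-\cH(\alpha)=\Bigl\langle\frac{\ell(z)-\ell(x)}{s},\,\beta-\alpha\Bigr\rangle
+\cO\bigl(r(r+s)\bigr).
\]
Letting $s\to0$ shows that $\cH$ is differentiable with a quadratic remainder,
which is the descent inequality. Letting $r\to0$ shows that
$(\ell(z)-\ell(x))/s$ is within $\cO(s)$ of $\nabla\cH(\alpha)$.

\paragraph{Convergence Analysis}
The twins approach $S_0(\alpha)$ and $S_s(\alpha)$ geometrically. TANDEM is
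therefore projected gradient descent on $\cH$ itself, with gradient error
$\cO(1/\gamma)$, and a telescoping sum gives the result.

\begin{informal}[Informally]
Under PL and smoothness assumptions, and with the parameters prescribed
in~\cite{tandem}, the iterates of TANDEM satisfy
$\min_{1\le t\le T}G_{\eta_\alpha}(\alpha^{(t)})=\cO(T^{-1/4})$.
\end{informal}

\subsection{Reciprocity Simplifies Existing Analyses}

Table~\ref{tab:compare} lists the closest proofs. Each needs a bound on the bias
of the penalty gradient and a descent inequality, and each obtains them by
separate arguments.

\begin{table}[ht]
\centering\small
\caption{How the two main estimates are obtained.}
\label{tab:compare}
\begin{tabular}{@{}lp{3.7cm}p{3.8cm}p{4.1cm}@{}}
\toprule
Analysis & Hypothesis not needed here & Bias bound & Descent inequality\\
\midrule
\cite{tandem} & positive definite Hessian at the minimizers
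 & implicit differentiation & two further lemmas on the penalized problem\\
\cite{kwon23,cmz} & strong convexity & implicit differentiation
 & smoothness of the penalized value function\\
\cite{kwon24,cxz} & Lipschitz Hessian of $f$
 & mixed derivatives of the value function, pseudo-inverse
 & formula for $\nabla\cH$, restriction to a strongly convex subspace\\
This paper & & $r\to0$ in Lemma~\ref{lem:rec} & $s\to0$ in Lemma~\ref{lem:rec}\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from never writing down a formula for $\nabla\cH$. To justify
such a formula one must show that the minimizer is unique and differentiable, or
else control the kernel of the Hessian. Reciprocity only needs each perturbed
problem to have some minimizer near $x$, and the Polyak--\L ojasiewicz (PL)
condition supplies one.

\subsection{Convergence Beyond Bounded Losses}
\label{sec:bounded}

In~\cite{tandem} the training loss is assumed to be PL, Lipschitz and bounded.
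On all of $\R^d$ these requirements conflict. The conflict is known
(see~\cite{retro}), and we prove the form we use in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
If $F:\R^d\to\R$ is $L$-smooth, $\nu$-PL and not constant, then $\nu\le L$, and
both $F$ and $\nabla F$ are unbounded.
\end{proposition}

Read globally, Assumptions 1 and 2 of~\cite{tandem} thus force $g_\alpha$ to be
constant, which its Assumption~3 (a positive definite Hessian) forbids. Deducing
the theorem from this contradiction would say nothing about the algorithm. We
instead drop the bounds on the training loss, together with positive
definiteness, and prove the theorem from what remains.

The remaining assumptions have nontrivial instances. Let $P:\R^d\to\R^k$ be a
coordinate projection, and take $\cL^m_{\train}(w)=\frac12\|Pw-c_m\|^2$ and
$f(w)=\log(1+\|Pw\|^2)$. The assumptions of Appendix~\ref{app:rate} hold with
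$\mu=B=1$, $\mu_\gamma=\gamma-1$ and $L$ large enough. For $k<d$ the Hessian of
$g_\alpha$ is singular everywhere.

\section{Related Work}

The theorem comes from work on data mixtures, and the methods come from bi-level
optimization. We discuss the two in turn.

\paragraph{Data Mixture Optimization}
DoReMi~\cite{doremi} reweights domains by their excess loss over a fixed
reference model, and DoGE~\cite{doge} by the alignment of their gradients with a
target gradient. The algorithm and the theorem studied here are those of Wang et
al.~\cite{tandem}. BLADE~\cite{blade} carries the twin construction over to token
selection. Its analysis also passes through the penalized objective and a
gradient comparison.

\paragraph{Bi-level Optimization}
Shen and Chen~\cite{shen} analyze the value-function penalty under a PL
condition. Kwon et al.\ prove the $\cO(1/\gamma)$ bias bound for strongly convex
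inner problems~\cite{kwon23} and under an error bound~\cite{kwon24}. Chen, Ma and
Zhang~\cite{cmz} and Chen, Xu and Zhang~\cite{cxz} show that the relevant
smoothness constant does not grow with $\gamma$, which gives the rate
$\cO(T^{-1/2})$. The setting of~\cite{cxz} is the closest to ours. Up to the
differences in hypotheses, the conclusions of our Corollary~\ref{cor} are due to
these papers.

The idea that symmetry of second derivatives lets a nudged minimizer reveal the
hyper-gradient is the equilibrium propagation principle of Scellier and
Bengio~\cite{ep}. Zucchet et al.~\cite{zucchet} bound its error for a finite
nudge and inexact minimizers. Chen et al.~\cite{fd} read the penalty gradient as
a forward difference, and Wang and Ma~\cite{wangma} combine the same symmetry
with the implicit function theorem for multilevel problems. What we add is the
direct proof of a version in which both perturbations are finite, and its use in
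place of the separate estimates above. We do not know of this argument in earlier
work.

The other ingredients are classical, and we reprove them for completeness.
Lemma~\ref{lem:pl} is Polyak's argument~\cite{polyak,karimi}. The first step of
Lemma~\ref{lem:rec} is a linear case of the Danskin-type lemma
of~\cite{nouiehed}. The facts about projected gradients are as
in~\cite{calamai,glz}.

\section{Conclusion}

The convergence of TANDEM follows from one reciprocity inequality and the
standard analysis of gradient descent. The inequality says that the loss
difference of the twins predicts how the validation loss would change after
retraining on a nearby mixture. It gives the $\cO(T^{-1/4})$ theorem with its
original parameters and under fewer assumptions.

\begin{thebibliography}{99}\small
\bibitem{calamai} P.~H. Calamai and J.~J. Mor\'e. Projected gradient methods for
linearly constrained problems. \emph{Mathematical Programming}, 39, 1987.
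\bibitem{fd} L.~Chen, J.~Li, E.~M. Chayti, and J.~Zhang. Faster gradient methods
for highly-smooth stochastic bilevel optimization. arXiv:2509.02937.
\bibitem{cmz} L.~Chen, Y.~Ma, and J.~Zhang. Near-optimal
nonconvex-strongly-convex bilevel optimization with fully first-order oracles.
\emph{JMLR}, 2025. arXiv:2306.14853.
\bibitem{cxz} L.~Chen, J.~Xu, and J.~Zhang. On finding small hyper-gradients in
bilevel optimization: Hardness results and improved analysis. In \emph{COLT},
2024. arXiv:2301.00712.
\bibitem{doge} S.~Fan, M.~Pagliardini, and M.~Jaggi. DoGE: Domain reweighting
with generalization estimation. In \emph{ICML}, 2024.
\bibitem{glz} S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch stochastic
approximation methods for nonconvex stochastic composite optimization.
\emph{Mathematical Programming}, 155, 2016.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak--\L ojasiewicz
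condition. In \emph{ECML PKDD}, 2016.
\bibitem{retro} H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--\L ojasiewicz
paper: A 10-year retrospective. arXiv:2611.17745.
\bibitem{kwon23} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. A fully first-order
method for stochastic bilevel optimization. In \emph{ICML}, 2023.
\bibitem{kwon24} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. On penalty methods
for nonconvex bilevel optimization and first-order stochastic approximation. In
\emph{ICLR}, 2024. arXiv:2309.01753.
\bibitem{nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and
M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first
order methods. In \emph{NeurIPS}, 2019.
\bibitem{polyak} B.~T. Polyak. Gradient methods for the minimisation of
functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3,
1963.
\bibitem{ep} B.~Scellier and Y.~Bengio. Equilibrium propagation: Bridging the gap
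between energy-based models and backpropagation. \emph{Frontiers in
Computational Neuroscience}, 11:24, 2017.
\bibitem{shen} H.~Shen and T.~Chen. On penalty-based bilevel gradient descent
method. In \emph{ICML}, 2023.
\bibitem{blade} J.~Wang, D.~Xiang, J.~Xu, Z.~Liu, et al. BLADE: Scalable bi-level
adaptive data selection for LLM training. arXiv:2606.18650.
\bibitem{tandem} J.~Wang, D.~Xiang, J.~Xu, M.~Yi, et al. TANDEM: Bi-level data
mixture optimization with twin networks. In \emph{NeurIPS}, 2025.
arXiv:2606.04401.
\bibitem{wangma} X.~Wang and S.~Ma. Fully first-order optimization for implicit
multilevel compositions via recursive perturbations. arXiv:2610.25670.
\bibitem{doremi} S.~M. Xie et al. DoReMi: Optimizing data mixtures speeds up
language model pretraining. In \emph{NeurIPS}, 2023.
\bibitem{zucchet} N.~Zucchet, S.~Schug, J.~von Oswald, D.~Zhao, and
J.~Sacramento. A contrastive rule for meta-learning. In \emph{NeurIPS}, 2022.
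arXiv:2104.01677.
\end{thebibliography}

\appendix

\section{Convergence of Bi-level Data Mixture Optimization}
\label{app:conv}

\subsection{The Algorithm}

Algorithm~\ref{alg} is TANDEM in our notation. The mixture update appears in two
forms in~\cite{tandem}. Equation~(5) there corresponds to $\theta=\eta_\alpha$.
Algorithm~1 there omits the factor $\gamma$ and corresponds to
$\theta=\eta_\alpha/\gamma$. We treat both.

\begin{algorithm}[ht]
\caption{TANDEM~\cite{tandem}, started from $\alpha^{(0)}\in\cA$ and $u^{(0)}\in\R^d$}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE $u_0=w_0=u^{(t)}$
\FOR{$k=0,\dots,K-1$}
\STATE $u_{k+1}=u_k-\eta_u\nabla g_{\alpha^{(t)}}(u_k)$
\STATE $w_{k+1}=w_k-\eta_w\bigl(\nabla f(w_k)+\gamma\nabla g_{\alpha^{(t)}}(w_k)\bigr)$
\ENDFOR
\STATE $\alpha^{(t+1)}=\Pi_\cA(\alpha^{(t)}-\theta\Delta^{(t)})$, where
$\Delta^{(t)}=\gamma\,(\ell(w_K)-\ell(u_K))$
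\STATE Obtain $u^{(t+1)}$ by $E$ gradient steps of size $\eta_u$ on
$g_{\alpha^{(t+1)}}$, starting from $u_0$. (The proof is the same if they start
from $u_K$.)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate}
\label{app:rate}

A function $F$ on $\R^d$ is \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz. It
is \emph{$\nu$-PL}, for $\nu>0$, if
$F(w)-\inf F\le\frac1{2\nu}\|\nabla F(w)\|^2$ for all $w$. The following
assumptions are made for all $\alpha,\beta\in\cA$.

\begin{assumption}[PL condition]\label{a1}
$g_\alpha$ is $\mu$-PL. For all large $\gamma$, $f+\gamma g_\alpha$ is
$\mu_\gamma$-PL, where $\mu_\gamma/\gamma\to1$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
$f$ and $g_\alpha$ are $L$-smooth,
$\|\nabla g_\beta-\nabla g_\alpha\|\le L\|\beta-\alpha\|$ everywhere, and
$\nabla^2g_\alpha$ is $H$-Lipschitz.
\end{assumption}

\begin{assumption}[Validation loss]\label{a3}
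$f\ge0$ and $\|\nabla f\|\le B$.
\end{assumption}

All of these are among the hypotheses of~\cite{tandem}. We take the upper bounds
$B$ and $L$ to be at least~$1$. This makes the prescribed step $\eta_w$ a stable
one, and it loses no case of the original theorem (Appendix~\ref{app:prop}).
Constants in $\cO(\cdot)$ depend only on the problem and the starting point,
never on $\alpha,\beta,s,t,T,K$ or $E$.

We record three immediate facts.
\begin{itemize}
\item[(a)] For $s=1/\gamma$, the function $F_{\alpha,s}$ is $(1+s)L$-smooth and
$(\mu_\gamma/\gamma)$-PL. Letting $\gamma\to\infty$ in
$F_{\alpha,s}(w)-F_{\alpha,s}(w')\le\frac{\gamma}{2\mu_\gamma}\|\nabla F_{\alpha,s}(w)\|^2$
shows that $g_\alpha$ is $1$-PL. Fix $s_0\in(0,1]$ such that every
$F_{\alpha,s}$ with $0\le s\le s_0$ is $2L$-smooth and $\frac12$-PL.
\item[(b)] Let $r=\|\beta-\alpha\|$ and
$h=g_\beta-g_\alpha=\sum_m(\beta_m-\alpha_m)g_{e_m}$. Then $\|\nabla h\|\le Lr$
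and $h$ is $\sqrt MLr$-smooth. Each $\ell_m=g_{e_m}-g_{\one/M}$ has this form,
so $\ell$ is Lipschitz.
\item[(c)] If $v\perp\one$, then $\|v\|^2=\sum_mv_m\ip{v}{e_m-\alpha}$. Hence
$\|v\|\le\sqrt M\max_m|\ip{v}{e_m-\alpha}|$.
\end{itemize}

The first lemma is the classical estimate for gradient descent.

\begin{lemma}\label{lem:pl}
Let $F$ be $\Lambda$-smooth and $\nu$-PL, let
$0<\eta\le\min\{1/\Lambda,1/\nu\}$, and let $w_{k+1}=w_k-\eta\nabla F(w_k)$.
Then $F$ has a minimizer, and for all $k\ge0$,
\[
\dist(w_k,\argmin F)\le2\Lambda^{1/2}\nu^{-3/2}(1-\eta\nu)^{k/2}\|\nabla F(w_0)\|.
\]
\end{lemma}

\begin{proof}
A gradient step of size $\eta\le1/\Lambda$ lowers $F$ by at least
$\frac\eta2\|\nabla F\|^2$. So each step multiplies $F-\inf F$ by at most
$q=1-\eta\nu$. The same fact for the step size $1/\Lambda$ gives
\begin{equation}\label{eq:self}
\|\nabla F\|^2\le2\Lambda\,(F-\inf F).
\end{equation}
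Hence $\|\nabla F(w_j)\|^2\le(\Lambda/\nu)q^j\|\nabla F(w_0)\|^2$. The steps are
therefore summable, and $w_j$ converges to a minimizer. Sum
$\eta\|\nabla F(w_j)\|$ over $j\ge k$ and use $1-\sqrt q\ge\eta\nu/2$.
\end{proof}

By (a) and the case $k=0$, the closed sets $S_s(\alpha)$ are nonempty, and
\begin{equation}\label{eq:eb}
\dist(w,S_s(\alpha))\le\kappa\|\nabla F_{\alpha,s}(w)\|
\qquad\text{for }0\le s\le s_0,\text{ where }\kappa=8\sqrt L.
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}[Reciprocity]\label{lem:rec}
Under Assumptions \ref{a1}--\ref{a3}, let $0<s\le s_0$. The vector
$d_s(\alpha)=(\ell(z)-\ell(x))/s$ is the same for all $x\in S_0(\alpha)$ and
$z\in S_s(\alpha)$. There is a constant $C=C(M,L,B,H)>0$ such that, for all
$\alpha,\beta\in\cA$ and $r=\|\beta-\alpha\|$,
\begin{equation}\label{eq:rec}
\bigl|\cH(\beta)-\cH(\alpha)-\ip{d_s(\alpha)}{\beta-\alpha}\bigr|\le Cr(r+s).
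\end{equation}
\end{lemma}

\begin{proof}
Put $h=g_\beta-g_\alpha=\ip{\ell}{\beta-\alpha}$. Let $\sigma\in\{0,s\}$,
$z,z'\in S_\sigma(\alpha)$ and $\tau\in(0,1]$. The function
$F_{\alpha,\sigma}+\tau h=F_{\alpha+\tau(\beta-\alpha),\sigma}$ is $\frac12$-PL,
so $\tau(h(z)-h(z'))\le\tau^2\|\nabla h(z)\|^2$. Letting $\tau\to0$ and
exchanging $z,z'$ gives $h(z)=h(z')$. As $\beta$ is arbitrary, (c) shows that
$\ell$ is constant on $S_\sigma(\alpha)$. This is the first claim.

Call $x\in S_0(\alpha)$ and $y\in S_0(\beta)$ \emph{partners} if
$\|y-x\|\le\kappa Lr$. We have $\nabla g_\beta(x)=\nabla h(x)$ and
$\nabla g_\alpha(y)=-\nabla h(y)$. So by (b) and \eqref{eq:eb}, every $x$ has a
partner and so does every $y$. Fix a pair of partners. Since
$\nabla F_{\alpha,s}(x)=s\nabla f(x)$, \eqref{eq:eb} also gives
$z\in S_s(\alpha)$ with $\|z-x\|\le\kappa Bs$.

Let $Q=\nabla^2g_\alpha(x)$. Expand the optimality conditions
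$\nabla g_\alpha(y)+\nabla h(y)=0$ and $\nabla g_\alpha(z)+s\nabla f(z)=0$
around $x$, where $\nabla g_\alpha(x)=0$. By Assumption~\ref{a2} and (b),
\[
\nabla h(x)=-Q(y-x)+\cO(r^2),\qquad s\nabla f(x)=-Q(z-x)+\cO(s^2).
\]
Since $h$ is $\cO(r)$-smooth and $f$ is $L$-smooth, it follows that
\begin{alignat*}{2}
h(z)-h(x)&=\ip{\nabla h(x)}{z-x}+\cO(rs^2)&&=-\ip{Q(y-x)}{z-x}+\cO(r^2s+rs^2),\\
s\bigl(f(y)-f(x)\bigr)&=\ip{s\nabla f(x)}{y-x}+\cO(r^2s)&&=-\ip{Q(z-x)}{y-x}+\cO(r^2s+rs^2).
\end{alignat*}
The two leading terms agree because $Q$ is symmetric. Subtracting and dividing
by $s$ gives
\[
\bigl|f(y)-f(x)-\ip{d_s(\alpha)}{\beta-\alpha}\bigr|\le Cr(r+s).
\]
Every $x\in S_0(\alpha)$ has a partner $y$, and $\cH(\beta)\le f(y)$. Taking the
infimum over $x$ gives
$\cH(\beta)\le\cH(\alpha)+\ip{d_s(\alpha)}{\beta-\alpha}+Cr(r+s)$. Likewise every
$y\in S_0(\beta)$ has a partner $x$, and $\cH(\alpha)\le f(x)$. Taking the
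infimum over $y$ gives the other half of \eqref{eq:rec}.
\end{proof}

The two limits of \eqref{eq:rec} are all that we need to know about $\cH$.

\begin{corollary}\label{cor}
$\cH$ is differentiable on $\cA$. For $\alpha,\beta\in\cA$ and $0<s\le s_0$,
\begin{gather}
\bigl|\cH(\beta)-\cH(\alpha)-\ip{\nabla\cH(\alpha)}{\beta-\alpha}\bigr|
\le C\|\beta-\alpha\|^2,\label{eq:descent}\\
\|d_s(\alpha)-\nabla\cH(\alpha)\|\le\sqrt{2M}\,Cs.\label{eq:bias}
\end{gather}
\end{corollary}

\begin{proof}
Fix $\alpha$. By (c) and \eqref{eq:rec} with $\beta=e_m$, the vectors
$d_s(\alpha)$ stay bounded as $s\to0$. Let $p$ be a limit point. Passing to the
limit in \eqref{eq:rec} gives \eqref{eq:descent} with $p$ in place of
$\nabla\cH(\alpha)$, so $p$ is the gradient. Together, \eqref{eq:rec} and
\eqref{eq:descent} give $|\ip{d_s(\alpha)-p}{\beta-\alpha}|\le Cr(2r+s)$. Take
$\beta=\alpha+\tau(e_m-\alpha)$, divide by $\tau$ and let $\tau\to0$. Then
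$|\ip{d_s(\alpha)-p}{e_m-\alpha}|\le\sqrt2\,Cs$, and (c) gives \eqref{eq:bias}.
\end{proof}

We now state the theorem formally. As in~\cite{tandem}, let
$L_\gamma=\gamma B(\gamma L/\mu_\gamma+L/\mu)$. The constant $D$ bounds the
losses there, and may be any fixed positive number here. The lower bound imposed
there on $E$ is not needed.

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, run Algorithm~\ref{alg} with any $E\ge0$,
\[
\gamma=T^{1/4},\quad\eta_\alpha=\frac1{4L_\gamma},\quad\eta_w=\frac1{L_\gamma},
\quad\eta_u=\frac1L,\quad
K\ge\frac{\log\frac{\mu T^{-1}}{2D(1+\gamma)}}{\log(1-\mu_\gamma/L_\gamma)},
\]
and $\theta\in\{\eta_\alpha,\eta_\alpha/\gamma\}$. Then, for all sufficiently
large $T$,
\[
\min_{1\le t\le T}\frac1{\eta_\alpha}
\bigl\|\alpha^{(t)}-\Pi_\cA\bigl(\alpha^{(t)}-\eta_\alpha\nabla\cH(\alpha^{(t)})\bigr)\bigr\|
=\cO(T^{-1/4}).
\]
\end{theorem}

\begin{proof}
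Put $s=1/\gamma$ and $q=1-\mu_\gamma/L_\gamma$. We have $\mu_\gamma/\gamma\to1$
and $L_\gamma/\gamma\to BL(1+1/\mu)>L$. So for large $T$,
\begin{equation}\label{eq:par}
s\le s_0,\qquad L_\gamma\ge(1+\gamma)L,\qquad 0\le1-\tfrac1L<q,\qquad
q^K\le s^4,\qquad\theta\le\tfrac1{4C}.
\end{equation}
The fourth condition follows from the choice of $K$, since $s^4=1/T$.

\emph{Step 1: the starting gradients are bounded.} This step replaces the bounds
on the training loss. Let $g=g_{\alpha^{(0)}}$ and $\delta=g-\min g$. Every
update of the proxy has the form $u^+=u-\nabla g_\alpha(u)/L$ with
$\alpha\in\cA$. Since $g$ is $L$-smooth and $1$-PL, and
$\|\nabla g_\alpha-\nabla g\|^2\le2L^2$,
\[
\delta(u^+)\le\delta(u)-\frac{\|\nabla g(u)\|^2}{2L}
+\frac{\|\nabla g_\alpha(u)-\nabla g(u)\|^2}{2L}
\le\Bigl(1-\frac1L\Bigr)\delta(u)+L.
\]
By induction, $\delta(u^{(t)})\le\max\{\delta(u^{(0)}),L^2\}$. By
\eqref{eq:self}, for all $\alpha\in\cA$ and $\sigma\in\{0,s\}$,
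\[
\|\nabla F_{\alpha,\sigma}(u^{(t)})\|\le\sqrt{2L\,\delta(u^{(t)})}+\sqrt2L+B=\cO(1).
\]

\emph{Step 2: the twins estimate $\nabla\cH$.} Let $\alpha=\alpha^{(t)}$. The
proxy runs gradient descent on $g_\alpha$ with step $1/L$. The reference runs it
on $F_{\alpha,s}$ with step $\gamma/L_\gamma\le1/((1+s)L)$. By (a),
Lemma~\ref{lem:pl} applies to them with $1-\eta\nu$ equal to $1-1/L$ and $q$,
respectively. By Step~1 and \eqref{eq:par}, $u_K$ and $w_K$ lie within
$\cO(q^{K/2})=\cO(s^2)$ of $S_0(\alpha)$ and $S_s(\alpha)$, respectively. As
$\ell$ is Lipschitz, $\Delta^{(t)}=d_s(\alpha)+\cO(s)$. With \eqref{eq:bias},
there is $\varepsilon=\cO(s)$ such that
\begin{equation}\label{eq:err}
\|\Delta^{(t)}-\nabla\cH(\alpha^{(t)})\|\le\varepsilon\qquad\text{for all }t<T.
\end{equation}

\emph{Step 3: descent.} Recall that
\begin{equation}\label{eq:proj}
\ip{v-\Pi_\cA v}{\beta-\Pi_\cA v}\le0\qquad\text{for }v\in\R^M,\ \beta\in\cA.
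\end{equation}
Let $r_t=\|\alpha^{(t+1)}-\alpha^{(t)}\|$. Then \eqref{eq:proj} gives
$\ip{\Delta^{(t)}}{\alpha^{(t+1)}-\alpha^{(t)}}\le-r_t^2/\theta$. Use
\eqref{eq:descent} and \eqref{eq:err}, and then $C\le1/(4\theta)$ and
$\varepsilon r_t\le r_t^2/(4\theta)+\theta\varepsilon^2$, to get
\[
\cH(\alpha^{(t+1)})-\cH(\alpha^{(t)})\le-\frac{r_t^2}\theta+\varepsilon r_t+Cr_t^2
\le-\frac{r_t^2}{2\theta}+\theta\varepsilon^2.
\]
Summing and using $\cH\ge0$ yields
$\sum_{t<T}(r_t/\theta)^2\le2\cH(\alpha^{(0)})/\theta+2T\varepsilon^2$. Since
$\Pi_\cA$ is nonexpansive, $G_\theta(\alpha^{(t)})\le r_t/\theta+\varepsilon$.
Therefore
\begin{equation}\label{eq:rate}
\min_{1\le t<T}G_\theta(\alpha^{(t)})
=\cO\Bigl(\frac1{\sqrt{\theta T}}+\frac1\gamma\Bigr).
\end{equation}
Both choices of $\theta$ satisfy $1/\theta=\cO(\gamma^2)=\cO(T^{1/2})$, so the
right side is $\cO(T^{-1/4})$. This proves the theorem for $\theta=\eta_\alpha$.

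For $\theta=\eta_\alpha/\gamma$ we add the standard fact that
$G_\eta\le G_\theta$ when $\theta\le\eta$. Let $a$ and $b$ be the displacements
of the projected gradient steps of sizes $\theta$ and $\eta$ from one point.
Adding \eqref{eq:proj} for the two steps, each tested at the endpoint of the
other, and applying Cauchy--Schwarz gives
\[
0\ge\ip{a/\theta-b/\eta}{a-b}
\ge\bigl(\|a\|/\theta-\|b\|/\eta\bigr)\bigl(\|a\|-\|b\|\bigr).
\]
If $\|b\|/\eta>\|a\|/\theta$, both factors would be negative, which is
impossible.
\end{proof}

\paragraph{The Penalized Problem}
The informal statement in~\cite{tandem} refers to the penalized problem, and that
version follows too. For $\sigma\in\{0,s\}$ and $z\in S_\sigma(\alpha)$, the PL
inequality for $F_{\beta,\sigma}$ at $z$ gives
\[
0\le\min F_{\alpha,\sigma}+\ip{\ell(z)}{\beta-\alpha}-\min F_{\beta,\sigma}
\le L^2\|\beta-\alpha\|^2.
\]
So $\min_w\cH_\gamma(\alpha,w)=\gamma(\min F_{\alpha,s}-\min F_{\alpha,0})$ has
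gradient $d_s(\alpha)$. By \eqref{eq:bias}, Theorem~\ref{thm} also holds with
this gradient in place of $\nabla\cH$.

\paragraph{Other Parameters}
The proof of \eqref{eq:rate} uses only the conditions \eqref{eq:par} on $\gamma$,
$\theta$ and $K$. They also hold for $\gamma=T^{1/2}$, $\theta=1/(4C)$ and a
suitable $K=\cO(\log T)$. TANDEM then attains $\cO(T^{-1/2})$, the rate known for
the penalty method of~\cite{cmz,cxz}.

\section{Proof of the Proposition}
\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop}]
Choose $w$ with $F(w)>\inf F$. The PL inequality and \eqref{eq:self} at $w$ give
$\nu\le L$. By smoothness, the ascent step $w^+=w+\nabla F(w)/L$ satisfies
\[
F(w^+)-\inf F\ge F(w)-\inf F+\frac{\|\nabla F(w)\|^2}{2L}
\ge\Bigl(1+\frac\nu L\Bigr)\bigl(F(w)-\inf F\bigr).
\]
Iterating shows that $F$ is unbounded. By the PL inequality, so is $\nabla F$.
\end{proof}

This also shows that taking $B,L\ge1$ loses no case of the original theorem.
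Fact (a) does not use that normalization, so each $g_\alpha$ is $1$-PL. If every
$g_\alpha$ is constant, then $\cH$ is constant and there is nothing to prove.
Otherwise Proposition~\ref{prop} gives $L\ge1$, and it shows that no $B<1$ can
bound the training gradients, as the constant $B$ of~\cite{tandem} is assumed to
do.

\section{Limitations and Future Work}

Like the original theorem, ours concerns exact gradients and a penalty that grows
with $T$. It does not cover the stochastic implementation with $\gamma=1$ used in
the experiments of~\cite{tandem}, and it gives stationarity, not global
optimality. The global PL condition on the penalized loss and the global bound on
$\nabla g_\beta-\nabla g_\alpha$ are inherited from~\cite{tandem} and remain
restrictive. The expansion in Lemma~\ref{lem:rec} involves only three nearby
minimizers, so a version under local hypotheses is a natural next step.

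\end{document}
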